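# Which stochastic games admit dimension-free equilibrium certificates?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Data-driven methods; Stochastic Nash games; Statistical learning; Minimal displacement

## Abstract

We determine which assumptions on a stochastic Nash game allow an ε-equilibrium to be certified from a number of samples independent of the dimension. We consider games on the Euclidean unit ball, observed through a bounded unbiased oracle. Their mean operators belong to an arbitrary class of uniformly bounded and uniformly Lipschitz maps that is closed under isometric embeddings. Every such class has a sharp accuracy threshold, namely the largest minimal residual among its Hilbert-space limits. Above the threshold, one first-order scheme, the same for all classes, finds and certifies an ε-equilibrium. Below it, no learner succeeds with a dimension-free number of samples, even with full access to the sampled costs and arbitrarily small variance. The sampled operators in this lower bound need not belong to the class. For τ-Lipschitz self-maps of the ball we remove this restriction, and the threshold is Goebel's minimal displacement constant. The results locate the threshold but give no convergence rate.

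## 1. Introduction

Most algorithms for stochastic generalized Nash equilibrium problems (SGNEPs) draw new samples at every iteration (Franci & Grammatico, 2021; Iusem et al., 2017). Fabiani and Franci (2026a, 2026b) ask instead what can be certified from one finite dataset. For strongly monotone or cocoercive games, they use algorithmic stability to derive bounds that involve neither the distribution of the data nor the dimension of the game. Independence of the dimension is what makes such bounds relevant when agents are many and data are scarce.

Guarantees of this kind have been obtained one class at a time, for example under monotonicity (Chen & Luo, 2024), pseudomonotonicity (Iusem et al., 2017), or the existence of a potential (Ghadimi & Lan, 2013). For nonsmooth monotone operators, Areces et al. (2026) give a dimension-dependent guarantee and show that some dependence is necessary. Shalev-Shwartz et al. (2010) characterize learnability in risk minimization through stability. We know of no criterion that decides, for a class of Lipschitz games, whether dimension-free guarantees exist.

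Query lower bounds do not provide one. Lipschitz fixed-point problems can require exponentially many evaluations (Hirsch et al., 1989; Attias et al., 2025), and Diakonikolas (2025) relates the accuracy reachable with few evaluations to the minimal displacement bound of Goebel (1973). A sample, however, reveals an entire cost function, and a single noiseless sample reveals the whole game.

This paper gives such a criterion. We work on the Euclidean unit ball, with any class of uniformly bounded and uniformly Lipschitz mean operators that is closed under isometric embeddings. For bounded unbiased oracles, Theorem 1 implies the following:

> Arbitrarily accurate equilibria can be learned from a dimension-free number of samples if and only if every Hilbert-space limit of the class has arbitrarily accurate equilibria.

When the condition fails, the theorem identifies the exact limit on the accuracy. As a consequence, any accuracy that an unrestricted learner reaches can be approached with a bounded number of first-order evaluations (Corollary 1). Theorem 2 shows that, for τ-Lipschitz self-maps, the threshold is unchanged when every sample must belong to the class as well. Table 1 lists some applications. We do not address rates or computational efficiency.

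**Table 1.** Thresholds for dimension-free certification on the unit ball. The residuals are defined in (3), and ψ in (1).

| Class | Imposed on | Residual | Threshold |
|---|---|---|---|
| Any class as in Standing Assumption 1 | mean | either | $\varepsilon^\star$ in (5) |
| τ-Lipschitz self-maps | every sample | either | $\psi(\tau)$ |
| ν-hypomonotone, $(2+\nu)$-Lipschitz | every sample | constrained | in $[\psi(1+\nu),\nu]$ |
| Linear-quadratic, possibly non-monotone | mean | constrained | $0$ |
| Orthogonal Jacobian, equilibrium of norm $\le 1/2$ | mean | unconstrained | $1/2$ |

The main new step is a construction that hides a given game on a tree of subspaces. It exploits coordinates that are missing from all the samples, an idea of Shalev-Shwartz et al. (2010) also used by Areces et al. (2026). It removes bias through a rare correction, as in Rhee and Glynn (2015). Our chains of subspaces are nonlinear analogues of the Krylov spaces in Nemirovsky and Yudin (1983). Extracting uniform bounds from limit objects is a standard compactness technique (Avigad & Iovino, 2013).

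### 1.1. Preliminary notions and results

The first tool follows from the inequality of McDiarmid (1989).

**Lemma 1.** *Let $Y_1,\dots,Y_b$ be iid vectors of norm at most $R$. With probability at least $1-\delta$, their average is within $R(1+\sqrt{2\ln(1/\delta)})/\sqrt b$ of its mean.*

**Lemma 2** (Kirszbraun, 1934). *A Λ-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ has a Λ-Lipschitz extension to $\mathbb R^d$.*

Let $\mathcal X_\infty$ be the closed unit ball of $\ell^2$. For $\tau\ge1$, the *minimal displacement constant* is

$$\psi(\tau):=\sup\Big\{\inf_{x}\|x-T(x)\| \;:\; T:\mathcal X_\infty\to\mathcal X_\infty \text{ is }\tau\text{-Lipschitz}\Big\}.\tag{1}$$

The following facts are classical; see Casini and Goebel (2010) for a survey.

**Lemma 3.** *We have $\psi(\tau)\le1-1/\tau$ and $\psi(\tau)\to1$ as $\tau\to\infty$. There is $c>0$ such that $\psi(1+\nu)\ge c\nu$ for all $\nu\in(0,1]$.*

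The upper bound is due to Goebel (1973). The other claims follow from the existence of a Lipschitz retraction of $\mathcal X_\infty$ onto its sphere (Benyamini & Sternfeld, 1983).

### 1.2. Notation

All norms are Euclidean or Hilbertian, and all isometries are linear. The closed unit balls of $\mathbb R^n$ and of a Hilbert space $H$ are $\mathcal X_n$ and $\mathcal X_H$. The projection onto the unit ball is $\Pi$, and $[Q]:=\{1,\dots,Q\}$. We identify $\mathbb R^n$ with the span of the first $n$ basis vectors of $\ell^2$. A map $B$ is ν-hypomonotone if $\langle B(x)-B(y),x-y\rangle\ge-\nu\|x-y\|^2$ for all $x,y$.

## 2. Problem formulation

We first describe the games and the classes they are drawn from, and then specify what a learner may use.

### 2.1. Classes of stochastic games

Each of $n$ agents chooses a scalar $x_i$, and the collective decision $x$ lies in $\mathcal X_n$. Agent $i$ minimizes $\mathbb E_{\mathbb P}[f_i(x,\xi)]$, where $f_i$ is convex and of class $\mathcal C^1$ in $x_i$, and the law $\mathbb P$ of ξ is unknown. The oracle $O(x,\xi):=\operatorname{col}((\partial_{x_i}f_i(x,\xi))_i)$ is Borel measurable, with mean $\mathbb B(x)$. After absorbing the step size into the costs, we work with the forward maps

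$$F(x,\xi):=x-O(x,\xi),\qquad T(x):=x-\mathbb B(x)=\mathbb E_{\mathbb P}[F(x,\xi)].\tag{2}$$

The quality of a decision is measured by the residual

$$r_T(x):=\|x-\mathcal P(T(x))\|,\tag{3}$$

where $\mathcal P$ is fixed once and for all as one of two maps.

- *Constrained residual*, $\mathcal P=\Pi$. The ball is a coupling constraint, and $r_T$ vanishes exactly at the variational equilibria.
- *Unconstrained residual*, $\mathcal P=\mathrm{Id}$. The ball is a search region, and $r_T(x)=\|\mathbb B(x)\|$, as in Fabiani and Franci (2026a).

We call $x$ an *ε-equilibrium* if $r_T(x)\le\varepsilon$.

For an isometry $E:\mathbb R^n\to\mathbb R^{n'}$, let $T^E(x):=E\,T(E^\top x)$. This operation rotates the coordinates and adds decoupled agents with cost $x_i^2/2$. Since $\mathcal P$ commutes with isometries,

$$r_{T^E}(x)\ge r_T(E^\top x).\tag{4}$$

**Standing Assumption 1.** *The class $\mathcal G$ is a nonempty family of maps $T:\mathcal X_n\to\mathbb R^n$, with $n$ arbitrary, such that:*

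*(i) for some $\tau,M\ge1$, every $T\in\mathcal G$ is τ-Lipschitz and has norm at most $M$ everywhere;*

*(ii) $T^E\in\mathcal G$ for every $T\in\mathcal G$ and every isometry $E$.*

Condition (ii) is preserved by the usual hypotheses on $\mathbb B$, such as monotonicity, being a gradient, or being affine. By (i), each $r_T$ is $(1+\tau)$-Lipschitz.

### 2.2. Learning from a fixed dataset

**Standing Assumption 2.** *The game satisfies $T\in\mathcal G$ and $\|F(x,\xi)\|\le2M$ for all $x$ and ξ.*

A *learner* receives $\mathcal G$, $n$, the functions $f_i$, and a dataset $\mathcal D_s$ of $s$ iid samples. It returns a point $\hat x\in\mathcal X_n$. It may be randomized, and it is subject to no restriction other than measurability.

**Definition 1.** An accuracy ε is *attainable* for a family of games if, for every $\delta\in(0,1)$, there are $s$ and a learner such that $r_T(\hat x)\le\varepsilon$ with probability at least $1-\delta$ on every game of the family, whatever its dimension.

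**Remark 1.** The main bound in Fabiani and Franci (2026a) concerns μ-strongly monotone, κ-Lipschitz maps and assumes $(1+\gamma\kappa)\sqrt{1-2\gamma\mu+\gamma^2\kappa^2}+\gamma\kappa<1$. Since $\mu\le\kappa$, the square root is at least $|1-\gamma\kappa|$, so the left-hand side is at least one. We therefore adopt the question of that paper but use none of its results.

Our question is which accuracies are attainable for a given class.

## 3. Certification under the lens of Hilbert-space limits

We first define the threshold and a scheme that approaches it. We then construct games on which no learner can do better.

### 3.1. A universal first-order scheme

We extend each $T\in\mathcal G$ to $\mathcal X_\infty$ by composing it with the projection onto $\mathbb R^n$.

**Definition 2.** Let $H$ be a separable real Hilbert space. A map $T:\mathcal X_H\to H$ is a *limit* of $\mathcal G$ if there are $T_m\in\mathcal G$ and isometries $E_m:H\to\ell^2$ such that

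$$\|T_m(E_mx)-E_mT(x)\|\to0\quad\text{for every }x\in\mathcal X_H.$$

The *threshold* of $\mathcal G$ is

$$\varepsilon^\star:=\sup_{T\text{ limit of }\mathcal G}\ \inf_{x\in\mathcal X_H}r_T(x).\tag{5}$$

Limits are τ-Lipschitz, so the convergence above is uniform on compact sets. The definition of $\varepsilon^\star$ involves neither data nor algorithms.

Fix a list $c^0,c^1,\dots$ that contains every finitely supported rational sequence, with $c^k$ supported on $\{0,\dots,k-1\}$. Such a list is obtained from any enumeration by inserting zero sequences.

> **Algorithm 1: Universal first-order scheme**
>
> **Initialization:** Set $K=\lfloor\sqrt s\rfloor$ and $b=\lfloor s/K\rfloor$. Take $K$ disjoint batches of size $b$ from $\mathcal D_s$. Set $\Delta=2M(1+\sqrt{2\ln(K/\delta)})/\sqrt b$.
>
> **Iteration** $k=0,\dots,K-1$:
> 1. Set $x^k=\Pi\big(\sum_{j<k}c^k_jy^j\big)$.
> 2. Let $y^k$ be the average of $F(x^k,\xi)$ over batch $k$.
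>
> **Output:** The iterate $\hat x=x^k$ that minimizes $\|x^k-\mathcal P(y^k)\|$, and the certificate $\hat\varepsilon=\min_k\|x^k-\mathcal P(y^k)\|+\Delta$.

A *Δ-run* for $T$ is any sequence that obeys step 1 and satisfies $\|y^k-T(x^k)\|\le\Delta$. The *exact run* is the one with $y^k=T(x^k)$.

**Lemma 4.** *For every $\varepsilon>\varepsilon^\star$ there are $K_0$ and $\Delta_0>0$ such that, for every $T\in\mathcal G$, every $\Delta_0$-run of length $K_0$ contains an ε-equilibrium.*

*Proof.* Suppose not. For each $m$ there are then $T_m\in\mathcal G$ and a $(1/m)$-run $(x_m^k,y_m^k)_{k<m}$ whose residuals all exceed ε. After a rotation, which preserves $\mathcal G$, we may assume that $y_m^k\in\mathbb R^{k+1}$ for all $k$. These vectors are bounded. Along a diagonal subsequence, $y_m^k$ therefore converges in norm to some $y^k$ for every $k$, and

$$x_m^k\to x^k:=\Pi\Big(\sum_{j<k}c_j^ky^j\Big).$$

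Let $H\subseteq\ell^2$ be the closed span of the $y^k$. By the choice of the list, the points $x^k$ are dense in $\mathcal X_H$. Moreover,

$$\|T_m(x^k)-y^k\|\le\tau\|x^k-x_m^k\|+1/m+\|y_m^k-y^k\|\to0 .$$

Since the $T_m$ are τ-Lipschitz, they converge at every point of $\mathcal X_H$ to a map $T$ with values in $H$. This map is a limit of $\mathcal G$, and $r_T(x^k)=\lim_m r_{T_m}(x_m^k)\ge\varepsilon$ for every $k$. By density, $\inf r_T\ge\varepsilon>\varepsilon^\star$, which contradicts (5). □

### 3.2. Hiding a game from its samples

The lower bound starts from a game whose approximate equilibria lie at the end of a long chain of subspaces. Throughout, $\eta\in(0,1)$.

**Definition 3.** An *$(L,\eta)$-chain* for $T:\mathcal X_m\to\mathbb R^m$ consists of subspaces $\{0\}=V_0\subseteq V_1\subseteq\dots\subseteq V_L=\mathbb R^m$ such that

$$\operatorname{dist}(T(z),V_j)\le\eta\quad\text{for all } j\in[L],\ z\in\mathcal X_m\cap V_{j-1}.$$

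The chain is *ε-hard* if $r_T\ge\varepsilon$ on $\mathcal X_m\cap V_{L-1}$.

Let $P_j$ be the orthogonal projection onto $V_j$, and let $P_j^\perp:=\mathrm{Id}-P_j$. The chain *splits with constant Λ* if

$$\Big(\|P_{j-1}(T(z)-T(z'))\|^2+\|P_j^\perp T(z)\|^2+\|P_j^\perp T(z')\|^2\Big)^{1/2}\le\Lambda h+2\eta\tag{6}$$

for all $j\in[L]$ and all $z=u+v$, $z'=u'+v'$ in $\mathcal X_m$ with $u,u'\in V_{j-1}$ and $v,v'\perp V_j$. Here $h^2:=\|u-u'\|^2+\|v\|^2+\|v'\|^2$.

Every chain for a τ-Lipschitz map splits with constant $2\tau$. Indeed, $\|T(z)-T(z')\|\le\sqrt2\,\tau h$, and

$$\|P_j^\perp T(z)\|\le\|T(z)-T(u)\|+\eta\le\tau\|v\|+\eta,$$

with the same bound for $z'$. The left-hand side of (6) is thus at most $\sqrt3\,\tau h+\sqrt2\,\eta$.

We need an approximate form of Lemma 2.

**Lemma 5.** *Let $\Lambda\ge1$. Let Γ be a nonempty set of pairs $(x,y)\in\mathcal X_d\times\mathbb R^d$ with $\|y\|\le M$, any two of which satisfy $\|y-y'\|\le\Lambda\|x-x'\|+2\eta$. Then there is a Λ-Lipschitz map $G:\mathbb R^d\to\mathbb R^d$, bounded by $M$, such that*

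$$\|G(x)-y\|\le2(\Lambda+M+1)\sqrt\eta\quad\text{for all }(x,y)\in\Gamma.$$

*Proof.* Choose a maximal subset $\Gamma_0\subseteq\Gamma$ whose first components are at mutual distance at least $\sqrt\eta$. On $\Gamma_0$, the map $x\mapsto y$ is $(\Lambda+2\sqrt\eta)$-Lipschitz. Multiply it by $\Lambda/(\Lambda+2\sqrt\eta)\ge1-2\sqrt\eta$, extend it by Lemma 2, and project its values onto the ball of radius $M$. Call the result $G$. Given $(x,y)\in\Gamma$, take $(x_0,y_0)\in\Gamma_0$ with $\|x-x_0\|\le\sqrt\eta$. Then

$$\|G(x)-y\|\le\|G(x)-G(x_0)\|+\|G(x_0)-y_0\|+\|y_0-y\|\le\Lambda\sqrt\eta+2M\sqrt\eta+\Lambda\sqrt\eta+2\eta .\qquad\square$$

An *η-erasure* of a word $\omega\in[Q]^L$ is obtained by replacing each letter by a blank, independently with probability η. The next lemma turns erased words into sampled maps.

**Lemma 6.** *Let $T\in\mathcal G$ have an ε-hard $(L,\eta)$-chain that splits with constant $\Lambda\in[\tau,2\tau]$. Set $Q:=\lceil\eta^{-2}\rceil$ and $\rho:=7(\tau+M)\sqrt\eta$. For some $d$, there are maps $T_\omega\in\mathcal G$ on $\mathcal X_d$, indexed by $\omega\in[Q]^L$, and Λ-Lipschitz maps $F_\zeta:\mathcal X_d\to\mathbb R^d$ bounded by $M$, indexed by erased words, with the following properties.*

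*(i) If ζ is an η-erasure of ω, then $\mathbb E\|F_\zeta(x)-T_\omega(x)\|^2\le\rho^2$ for every $x\in\mathcal X_d$.*

*(ii) Let ω be uniform. If $\hat x\in\mathcal X_d$ is computed from $s$ independent η-erasures of ω and independent randomness, then*

$$\Pr\{r_{T_\omega}(\hat x)<\varepsilon-\rho\}\le e^{-L\eta^s}+\eta .$$

*Proof.* **The tree.** Let $W_j:=V_j\cap V_{j-1}^\perp$. For every $j\in[L]$ and every word $a\in[Q]^j$, take a copy $W_j^a$ of $W_j$. Let $\mathbb R^d$ be the orthogonal sum of all these copies. For $\omega\in[Q]^L$, the isometry $U_\omega:\mathbb R^m\to\mathbb R^d$ sends each $W_j$ to the copy indexed by $(\omega_1,\dots,\omega_j)$. Set $T_\omega:=T^{U_\omega}$, which belongs to $\mathcal G$.

**The sampled maps.** Fix an erased word ζ, and let $J$ be its set of blank positions. A word of length at most $L$ *matches* ζ if it agrees with ζ at all its positions outside $J$. Define two orthogonal projections:

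- $D$ projects $\mathbb R^m$ onto the sum of the $W_j$ with $j\notin J$;
- $R$ projects $\mathbb R^d$ onto the sum of the $W_j^a$ with $j\notin J$ and $a$ matching ζ.

Consider the set

$$\Gamma_\zeta:=\{(U_\alpha z,\ U_\alpha DT(z)):\ \alpha\in[Q]^L\text{ matches }\zeta,\ z\in\mathcal X_m,\ Dz=z\}.$$

We check that it satisfies the hypothesis of Lemma 5. Take two pairs $(x,y)$ and $(x',y')$, given by $(\alpha,z)$ and $(\alpha',z')$. If $\alpha=\alpha'$, then $\|y-y'\|\le\tau\|x-x'\|$.

Otherwise, let $j$ be the first position at which α and α′ differ. Both words match ζ, so $j\in J$. Hence $z$, $z'$, $DT(z)$ and $DT(z')$ have no component in $W_j$. The isometries $U_\alpha$ and $U_{\alpha'}$ agree on $V_{j-1}$ and send $V_j^\perp$ into orthogonal subspaces. Decomposing $z$ and $z'$ as in (6), we find that $\|x-x'\|=h$, and that $\|y-y'\|$ is at most the left-hand side of (6). This proves the hypothesis.

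Let $G_\zeta$ be the map given by Lemma 5, and set $F_\zeta(x):=G_\zeta(Rx)$. This map depends only on ζ.

**Proof of (i).** Fix ω and $x$, and let $z:=U_\omega^\top x$. Every prefix of ω matches ζ. Therefore $Rx=U_\omega Dz+w$, where $w$ collects the retained components of $x$ indexed by words that are not prefixes of ω. Such a word can match ζ only if its first disagreement with ω is erased, which has probability η. Likewise, $D$ removes each $W_j$ with probability η. By orthogonality,

$$\mathbb E\|w\|^2\le\eta,\qquad\mathbb E\|z-Dz\|^2\le\eta,\qquad\mathbb E\|T(z)-DT(z)\|^2\le\eta M^2 .$$

Since $(U_\omega Dz,\,U_\omega DT(Dz))\in\Gamma_\zeta$, the triangle inequality gives

$$\|F_\zeta(x)-U_\omega T(z)\|\le\Lambda\|w\|+2(\Lambda+M+1)\sqrt\eta+\tau\|z-Dz\|+\|T(z)-DT(z)\| .$$

The $L^2$ norm of the right-hand side is at most $(3\Lambda+\tau+3M+2)\sqrt\eta\le\rho$.

**Proof of (ii).** The erasure patterns are independent of ω. Except with probability $(1-\eta^s)^L\le e^{-L\eta^s}$, some position is blank in all $s$ words. Let $j$ be the first such position.

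Condition on the patterns, on the additional randomness, and on all letters of ω other than $\omega_j$. Then $\hat x$ is fixed, while $\omega_j$ is still uniform. The subspaces $U_\omega V_{j-1}^\perp$ corresponding to the $Q$ values of $\omega_j$ are mutually orthogonal. With $z:=U_\omega^\top\hat x$, this gives

$$\mathbb E\|P_{j-1}^\perp z\|^2\le1/Q\le\eta^2 .$$

By Markov's inequality, $\|P_{j-1}^\perp z\|\le\sqrt\eta$ except with conditional probability η. In that case, (4) and hardness yield

$$r_{T_\omega}(\hat x)\ge r_T(z)\ge r_T(P_{j-1}z)-(1+\tau)\sqrt\eta\ge\varepsilon-\rho .\qquad\square$$

The last lemma realizes such maps as games with convex costs.

**Lemma 7.** *Let Ξ be finite, and let $F(\cdot,\xi):\mathcal X_d\to\mathbb R^d$ be Lipschitz for each $\xi\in\Xi$. There is an isometry $E$ such that the maps $EF(E^\top\cdot\,,\xi)$ are the forward maps of a game in which each $f_i$ is $\mathcal C^1$ and $\frac12$-strongly convex in $x_i$.*

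*Proof.* Let ℓ bound the Lipschitz constants, and take an integer $q\ge\max\{2\ell,1\}$. Set $Ez:=\operatorname{col}(z,\dots,z)/\sqrt q$, with $q$ copies of $z$. Every row of $E$ has norm $q^{-1/2}$, so the $i$th entry of $EF(E^\top x,\xi)$ is $(\ell/q)$-Lipschitz in $x_i$. Hence the $i$th entry of

$$O(x,\xi):=x-EF(E^\top x,\xi)$$

increases in $x_i$ with slope at least $1/2$. Take $f_i(x,\xi):=\int_0^{x_i}O_i((t,x_{-i}),\xi)\,dt$. □

This operation preserves Lipschitz constants, norm bounds and variances, and replaces the mean $T$ by $T^E$. By (4), a learner for the new game gives a learner for the original maps with no larger residual. It therefore suffices to prove lower bounds for maps.

### 3.3. The exact threshold

**Theorem 1.** *Let Standing Assumptions 1 and 2 hold.*

*(i) For every $s\ge1$ and $\delta\in(0,1)$, Algorithm 1 satisfies $r_T(\hat x)\le\hat\varepsilon$ with probability at least $1-\delta$. For every $\varepsilon>\varepsilon^\star$ there is $s_0=s_0(\mathcal G,M,\varepsilon,\delta)$ such that, for $s\ge s_0$, it satisfies $r_T(\hat x)\le\hat\varepsilon\le\varepsilon$ with probability at least $1-\delta$, in every dimension.*

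*(ii) Let $0\le\varepsilon<\varepsilon^\star$, $s\ge1$, $\delta\in(0,1)$ and $\sigma>0$. There are finitely many games satisfying Standing Assumption 2, which differ only in $\mathbb P$, such that every learner with $s$ samples finds an ε-equilibrium with probability at most δ on one of them.*

*The games in (ii) have finite sample spaces and costs that are strongly convex in the agents' own decisions. Their oracles have variance at most $\sigma^2$ at every $x$, and the Lipschitz constant of $F(\cdot,\xi)$ has expectation at most $5\tau$.*

*Proof.* (i) The point $x^k$ is independent of batch $k$. By Lemma 1 and a union bound, Algorithm 1 produces a Δ-run with probability at least $1-\delta$. On this event, each $\|x^k-\mathcal P(y^k)\|$ is within Δ of $r_T(x^k)$, so

$$r_T(\hat x)\le\hat\varepsilon\le\min_{k<K}r_T(x^k)+2\Delta .$$

As $s\to\infty$, we have $K\to\infty$ and $\Delta\to0$. Lemma 4, applied with any accuracy in $(\varepsilon^\star,\varepsilon)$, gives the claim.

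(ii) Choose $\varepsilon_1>\varepsilon$ and a limit $T_\infty:\mathcal X_H\to H$ with $\inf r_{T_\infty}>\varepsilon_1$. Take η so small that $\rho=7(\tau+M)\sqrt\eta$ satisfies

$$\rho<1,\qquad\varepsilon_1-\rho>\varepsilon,\qquad2\rho\le\sigma^2,\qquad\eta+s\rho\le\delta/2 .$$

Then take $L$ with $e^{-L\eta^s}\le\delta/2$.

**A hard chain.** The map $T_\infty$ sends finite-dimensional balls to compact sets. We can therefore choose finite-dimensional subspaces $\{0\}=H_0\subseteq\dots\subseteq H_{L-1}$ of $H$ such that $T_\infty(\mathcal X_H\cap H_{j-1})$ lies within $\eta/2$ of $H_j$ for $1\le j<L$.

By Definition 2, there are $T'\in\mathcal G$, defined on some $\mathcal X_{n'}$, and an isometry $E:H\to\ell^2$ such that

$$\|T'(Ez)-ET_\infty(z)\|\le\min\{\eta/2,\ \inf r_{T_\infty}-\varepsilon_1\}\quad\text{on }\mathcal X_H\cap H_{L-1}.$$

Set $V_j:=EH_j$ for $j<L$, and $V_L:=\mathbb R^{n'}+V_{L-1}$. Identify $V_L$ with some $\mathbb R^m$. The restriction $T$ of the extended map $T'$ to the unit ball of $V_L$ belongs to $\mathcal G$ by Standing Assumption 1(ii). The subspaces $V_j$ form an $\varepsilon_1$-hard $(L,\eta)$-chain for $T$. Apply Lemma 6 with $\Lambda=2\tau$.

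**An unbiased oracle.** Let $\bar F_\omega$ be the mean of $F_\zeta$ when ζ is an η-erasure of ω. By Lemma 6(i), $\|\bar F_\omega-T_\omega\|\le\rho$ everywhere. Let Ξ consist of all erased words, together with a new symbol $\omega^\sharp$ for each $\omega\in[Q]^L$. Define

$$F(\cdot,\zeta):=F_\zeta,\qquad F(\cdot,\omega^\sharp):=T_\omega+\frac{1-\rho}{\rho}\,(T_\omega-\bar F_\omega).$$

Under $\mathbb P_\omega$, the sample equals $\omega^\sharp$ with probability ρ and is an η-erasure of ω otherwise. The mean of $F$ is then exactly $T_\omega$. Moreover:

- $\|F\|\le M+1\le2M$;
- the variance is at most $\rho^2+\rho\le\sigma^2$;
- $F(\cdot,\omega^\sharp)$ is $(3\tau/\rho)$-Lipschitz, so the expected Lipschitz constant is at most $2\tau+3\tau$.

**Conclusion.** Let ω be uniform. The dataset can be coupled with $s$ independent erasures of ω so that the two coincide except with probability $s\rho$. By Lemma 6(ii), every learner satisfies

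$$\Pr\{r_{T_\omega}(\hat x)\le\varepsilon\}\le s\rho+e^{-L\eta^s}+\eta\le\delta .$$

The same bound holds for at least one fixed ω. Lemma 7 turns these maps into games. □

Thus every accuracy above $\varepsilon^\star$ is attainable, and none below it is. Algorithm 1 achieves this without knowing the class. Full access to the sampled costs therefore gives no advantage over first-order evaluations, in the following sense.

**Corollary 1.** *Under Standing Assumptions 1 and 2, the following are equivalent for every $\varepsilon\ge0$:*

*(a) every $\varepsilon'>\varepsilon$ is attainable;*

*(b) every limit $T$ of $\mathcal G$ satisfies $\inf r_T\le\varepsilon$;*

*(c) for every $\varepsilon'>\varepsilon$ there is $K$ such that, for every $T\in\mathcal G$, the exact run of length $K$ contains an $\varepsilon'$-equilibrium.*

*Proof.* Theorem 1 shows that (a) and (b) are equivalent, and Lemma 4 shows that (b) implies (c). Assume (c). Let $T$, $T_m$ and $E_m$ be as in Definition 2, and let $x^k$ and $x_m^k$ be the exact runs for $T$ and $T_m$. By induction on $k$, we have $\|x_m^k-E_mx^k\|\to0$. Hence $r_{T_m}(x_m^k)\to r_T(x^k)$, and so $\min_{k<K}r_T(x^k)\le\varepsilon'$. □

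**Remark 2.** Suppose that every $F(\cdot,\xi)$ is ℓ-Lipschitz. Then the whole dataset can be reused at each step, as in Fabiani and Franci (2026a). Fix $K$, and set

$$a:=\max_{k<K}\|c^k\|_1,\qquad C_K:=\sum_{i<K}(\ell a)^i .$$

By induction, replacing one sample moves each $y^k$ by at most $4MC_K/s$, so the iterates are uniformly stable. By the same induction, each $y^k$ differs from its counterpart in the exact run by at most $C_K$ times the largest sampling error at the $K$ exact iterates. By Lemmas 1 and 4, for every $\varepsilon>\varepsilon^\star$ one of finitely many uniformly stable iterates is an ε-equilibrium with high probability, once $s$ exceeds a dimension-free bound.

### 3.4. Oracles that inherit the Lipschitz bound

It is often assumed that each sample has the same properties as the mean. The oracles in Theorem 1(ii) do not meet this requirement, and Example 3 shows that in general they cannot. For Lipschitz self-maps, the requirement leaves the threshold unchanged. The key is that (6) can be obtained with no loss in the constant.

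**Lemma 8.** *Let $T_\infty:\mathcal X_\infty\to\mathcal X_\infty$ be τ-Lipschitz, and fix $m_0\ge0$ and $\eta>0$. For all sufficiently large $m$, the map $T_\infty$ satisfies (6) on $\mathcal X_\infty$ with $\Lambda=\tau$, $V_{j-1}=\mathbb R^{m_0}$ and $V_j=\mathbb R^m$.*

The proof is in Appendix A.

**Theorem 2.** *Let $\tau\ge1$, and consider the games in which every $F(\cdot,\xi)$ is a τ-Lipschitz self-map of the unit ball. Every $\varepsilon>\psi(\tau)$ is attainable, and is certified by Algorithm 1. If $0\le\varepsilon<\psi(\tau)$, then for all $s\ge1$ and $\delta\in(0,1)$, every learner with $s$ samples finds an ε-equilibrium with probability at most δ on one of these games.*

*Proof.* Let $\mathcal G$ be the class of τ-Lipschitz self-maps, with $M=1$. It contains the mean of each game under consideration. Its limits are τ-Lipschitz self-maps of separable Hilbert balls, and the finite-dimensional ones have fixed points by Brouwer's theorem. Hence $\varepsilon^\star\le\psi(\tau)$, and Theorem 1(i) gives the first claim.

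Now let $\varepsilon<\psi(\tau)$. Choose a τ-Lipschitz self-map $T_\infty$ of $\mathcal X_\infty$ with $\varepsilon_1:=\inf\|x-T_\infty(x)\|>\varepsilon$. Take $\eta\le\delta/2$ with $\varepsilon_1-\eta-2\rho>\varepsilon$, and then $L$ with $e^{-L\eta^s}\le\delta/2$.

By compactness and Lemma 8, we can choose $0=m_0<m_1<\dots<m_L$ recursively so that the spaces $V_j:=\mathbb R^{m_j}$ have two properties for every $j\in[L]$:

- $T_\infty(\mathcal X_\infty\cap V_{j-1})$ lies within η of $V_j$;
- $T_\infty$ satisfies (6) with $\Lambda=\tau$.

Let $T$ be the restriction of $P_LT_\infty$ to $\mathcal X_{m_L}$. Then $T\in\mathcal G$, and the $V_j$ form an $(\varepsilon_1-\eta)$-hard $(L,\eta)$-chain for $T$. The chain splits with constant τ, because applying $P_L$ cannot increase the left-hand side of (6).

Lemma 6 now provides maps $F_\zeta$ that are τ-Lipschitz self-maps of the ball. Use them as the samples, with no correction. Their mean $\bar F_\omega$ is within ρ of $T_\omega$ everywhere. For uniform ω, every learner therefore has

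$$r_{\bar F_\omega}(\hat x)\ge r_{T_\omega}(\hat x)-\rho\ge\varepsilon_1-\eta-2\rho>\varepsilon,$$

except with probability $e^{-L\eta^s}+\eta\le\delta$. Fixing a suitable ω and applying Lemma 7 completes the proof. □

By Lemma 3, arbitrarily small accuracies are attainable in this family exactly when $\tau=1$. As $\tau\to\infty$ the threshold tends to one, which is the accuracy of the data-free output $\hat x=0$.

## 4. Illustrative examples

We now use the criterion on three classes. Each class is understood to include the bounds in Standing Assumption 1(i).

**Example 1 (near-monotone games).** Use the constrained residual, and let $\mathbb B$ be ν-hypomonotone and $(2+\nu)$-Lipschitz, with $\nu\ge0$. Limits inherit these properties.

A continuous monotone variational inequality on a Hilbert ball has a solution (Hartman & Stampacchia, 1966). Applying this to $\mathbb B+\nu\,\mathrm{Id}$ gives a point with $x=\Pi(T(x)-\nu x)$, and hence $r_T(x)\le\nu$. Thus $\varepsilon^\star\le\nu$. For $\nu=0$, this recovers the known learnability of monotone games.

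Conversely, if $F(\cdot,\xi)$ is $(1+\nu)$-Lipschitz, then $O(\cdot,\xi)$ is ν-hypomonotone and $(2+\nu)$-Lipschitz. By Theorem 2, no accuracy below $\psi(1+\nu)$ is attainable, even if every sample satisfies the assumptions. By Lemma 3, the threshold is of exact order ν for $\nu\le1$.

**Example 2 (linear-quadratic games).** Use the constrained residual, and let $\mathcal G$ consist of affine maps, with no monotonicity assumption. We show that $\varepsilon^\star=0$.

A limit has the form $T(x)=Ax+b$, with $A$ bounded. Let $\lambda_0\ge1$ be the smallest number in $[1,\infty)$ such that $\lambda-A$ is invertible for all $\lambda>\lambda_0$. For such λ, set $x(\lambda):=(\lambda-A)^{-1}b$. This curve is continuous, tends to zero as $\lambda\to\infty$, and satisfies $T(x(\lambda))=\lambda x(\lambda)$.

If $\|x(\lambda)\|=1$ for some $\lambda>\lambda_0$, that point has zero residual. Otherwise the curve stays in the open ball, and there are two cases.

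- If $\lambda_0=1$, then $r_T(x(\lambda))\le\lambda-1$, which tends to zero as $\lambda\downarrow1$.
- If $\lambda_0>1$, then $\lambda_0-A$ is not invertible, so $\|(\lambda-A)^{-1}\|\to\infty$ as $\lambda\downarrow\lambda_0$. There are therefore unit vectors $w_\lambda$ with $(\lambda-A)w_\lambda\to0$. Choose $t\in[0,2]$ such that $x:=x(\lambda)+tw_\lambda$ has norm one. Since $\Pi(\lambda x)=x$, we obtain $r_T(x)\le\|T(x)-\lambda x\|\le2\|(\lambda-A)w_\lambda\|\to0$.

So linear-quadratic games on the ball can be certified to any accuracy from a dimension-free number of samples, for any oracle satisfying Standing Assumption 2.

**Example 3 (a unique, perfectly conditioned equilibrium).** Use the unconstrained residual, and let $\mathbb B(x)=A(x-x^\star)$, with $A$ orthogonal and $\|x^\star\|\le1/2$. This class satisfies Standing Assumption 1. Its residual is the distance to the unique equilibrium, $r_T(x)=\|x-x^\star\|$.

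Take $A$ to be the cyclic shift on $\mathbb R^n$ and $x^\star=e_n/2$. As $n\to\infty$, these games converge to $\mathbb B(x)=Sx-e_1/2$ on $\ell^2$, where $Se_i=e_{i+1}$. The first entry of this map is always $-1/2$, so $\varepsilon^\star\ge1/2$. The output $\hat x=0$ gives equality. With a dimension-free number of samples, no learner improves on this output in the worst case.

The oracles responsible for this are nonlinear. Suppose instead that they are affine, with uniformly bounded coefficients. Then $A$ and $\mathbb B(0)$ can be averaged over two independent halves of the dataset, and $x^\star=-A^\top\mathbb B(0)$ is estimated at the dimension-free rate $s^{-1/2}$. Hence Theorem 1(ii) cannot be extended, for arbitrary classes, to oracles that lie in the class.

## 5. Conclusion

We have characterized the accuracy that can be certified from a dimension-free number of samples, for games on the Euclidean ball with bounded unbiased oracles. For every uniformly bounded and uniformly Lipschitz class closed under isometric embeddings, it is the largest minimal residual of a Hilbert-space limit. Deciding whether such a class admits dimension-free certificates is thus a deterministic existence problem. For Lipschitz self-maps, the same threshold applies when every sample lies in the class, and it equals Goebel's constant.

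Several questions remain open. Our argument gives no explicit sample size above the threshold, and it does not decide the case $\varepsilon=\varepsilon^\star$. It does not cover general constraint sets, which may themselves reveal information about the game. It would also be useful to know for which other classes the threshold is unchanged when every sample must belong to the class.

## Appendix A. On the splitting condition

*Proof of Lemma 8.* Suppose that (6) fails for infinitely many $m$, at points $z_m=u_m+v_m$ and $z_m'=u_m'+v_m'$. Let $S_m$ be the left-hand side of (6) and $h_m$ the corresponding value of $h$, so that $S_m>\tau h_m+2\eta$.

Since $v_m,v_m'\perp\mathbb R^m$, both sequences converge weakly to zero. Passing to a subsequence, we may assume that

$$u_m\to u,\qquad\|v_m\|\to a,\qquad T_\infty(z_m)\rightharpoonup y,\qquad\|T_\infty(z_m)-y\|\to b,$$

and likewise for the primed quantities. Consider the inequality

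$$\|T_\infty(z_m)-T_\infty(z_l')\|^2\le\tau^2\|z_m-z_l'\|^2 .$$

Let first $l\to\infty$ and then $m\to\infty$. The cross terms vanish by weak convergence, and we obtain

$$\|y-y'\|^2+b^2+b'^2\le\tau^2\big(\|u-u'\|^2+a^2+a'^2\big)=\tau^2\lim_m h_m^2 .\tag{A.1}$$

The projection onto $\mathbb R^{m_0}$ has finite rank, so the first term of $S_m^2$ converges to a number no larger than $\|y-y'\|^2$. The component of $T_\infty(z_m)$ orthogonal to $\mathbb R^m$ has norm at most

$$\|T_\infty(z_m)-y\|+\operatorname{dist}(y,\mathbb R^m),$$

which tends to $b$. The same holds for $z_m'$, with limit $b'$. By (A.1), $\limsup_m S_m\le\tau\lim_m h_m$. This contradicts $S_m>\tau h_m+2\eta$. □
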